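# The Price of Inexact Planning in General Reinforcement Learning with Non-Markovian Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

In General Reinforcement Learning (GRL), the environment may depend on the entire history. Majeed and Hutter showed that every such environment has an abstraction with $O(\varepsilon^{-1}H^2A\,2^A)$ states for which every optimal policy of every surrogate MDP is $\varepsilon H$-optimal in the environment. Here $A$ is the number of actions and $H=1/(1-\gamma)$ is the horizon. We study how far this guarantee extends to planners that return only a $\delta H$-optimal policy of the surrogate.

For deterministic policies, the bound survives when $\delta\le\varepsilon/(2H)$. Much coarser planning requires a tower of exponentials. If $\delta\le\varepsilon/3$ and $A\ge10\log\lceil H\rceil+5$, the worst-case number of states is a tower of twos with height between
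$$\frac{(1-\varepsilon)\delta H}{\varepsilon+\delta}-5\qquad\text{and}\qquad\frac{\delta H}{\varepsilon-2\delta}+O\big(\log^*(AH/\varepsilon)\big).$$
The lower bound applies to all deterministic maps from histories to states. With two actions and $\delta\le\varepsilon\le\lceil H\rceil^{-14}$, the height is still at least $\delta H/(8\varepsilon)-2$. Finally, for randomized policies with $\delta=\varepsilon^{1+1/\alpha}$, fixed $\gamma$, non-integer $\alpha>0$ and small $\varepsilon$, the base $2$ of the exponential in $A$ becomes exactly $\lceil\alpha\rceil+1$.

## 1 Introduction

Most planning algorithms in Reinforcement Learning (RL) expect a finite Markov Decision Process (MDP). General Reinforcement Learning (GRL) drops the Markov assumption and lets any part of the past affect the future. An agent can still use MDP algorithms if it has an *abstraction*, which maps histories to finitely many states. It averages the dynamics within each state, solves the resulting *surrogate MDP*, and runs the solution in the real environment.

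The number of states needed for this can be bounded independently of the environment [Hut16, MH21a, MH21b]. These bounds concern exactly optimal policies of the surrogate. Many planners promise less, namely a policy whose value is close to optimal at every state. One might hope that a somewhat finer abstraction would let this planning error pass to the environment at about its original size.

The difficulty is that such a planner may make a costly decision, provided that the surrogate rarely repeats it. The real process need not follow the surrogate, and it may repeat the decision many times. This work determines how many states it takes to prevent that.

**Related Work.** Let $H=1/(1-\gamma)$, and let the permitted loss be $\varepsilon H$. The Extreme State Aggregation (ESA) of Hutter [Hut16] uses $(O(H^2/\varepsilon))^A$ states. Majeed and Hutter [MH21b], the closest earlier work, reduce this to
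$$O\big(\varepsilon^{-1}H^2A\,2^A\big).$$
With the action binarization of [MH21a], they obtain $O(\varepsilon^{-1}H^2\log^3A)$.

We allow the planner an error of $\delta H$. For deterministic policies, the first bound of [MH21b] persists up to $\delta=\varepsilon/(2H)$ (Theorem 5). Our main result is that the worst-case number of states $S$ satisfies
$$\log^*S=(1+o(1))\,\frac{\delta H}{\varepsilon}$$
when $A\ge10\log\lceil H\rceil+5$, both $\varepsilon$ and $\delta/\varepsilon$ tend to zero, and $\delta H/\varepsilon$ grows faster than $\log^*(AH/\varepsilon)$ (Corollary 11).

For example, take $\gamma=0.999$ and $105$ actions, and permit a loss of $10\%$ of $H$. With exact planning, fewer than $10^{41}$ states suffice. If the planner may lose $1\%$ of $H$, a tower of $77$ twos does not suffice.

For $\varepsilon\le\lceil H\rceil^{-14}$, a tower is also necessary with two actions (Theorem 15). For randomized policies and small $\delta$, we find the exact base of the exponential dependence on $A$ in the regime stated after Theorem 14.

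Horizon factors in the loss are known for particular algorithms run on a *given* aggregation [VR06, Rus20]. Those examples leave open whether another aggregation removes the factor. Here the abstraction is chosen with full knowledge of the environment and may read the entire history.

Several of our tools are borrowed. Lemma 4 adapts the buffer argument of [MH21b]. Theorem 6 combines approximate model refinement, in the spirit of [Whi78, GDG03], with a periodic clock. Periodicity yields a similar factor $1/(1-\gamma^k)$ in [SL12]. The main lower bound uses the blowing-up phenomenon of product measures [Mar86, McD89]. The pattern of one refinement forcing an exponentially larger one is familiar from Gowers' lower bound for graph regularity [Gow97].

**Notation.** Logarithms are to base two. We put $\exp^{(0)}(x):=x$ and $\exp^{(k+1)}(x):=2^{\exp^{(k)}(x)}$. The tower height $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. Throughout, $A\ge2$ and $\gamma,\varepsilon\in(0,1)$.

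**Paper Structure.** Section 2 sets up the problem and recalls the bound for exact planning. Section 3 gives the upper bounds. Section 4 gives the lower bounds, ending with binary actions. Section 5 concludes.

## 2 Problem Setup

We use the framework of [Hut16, MH21b] and add a planning tolerance.

**General Reinforcement Learning.** The actions are $a^1,\dots,a^A$, and the percepts come from a countable set. A history $h$ is an alternating sequence of percepts and actions that begins and ends with a percept. Its length $|h|$ is its number of percepts. An environment specifies an initial percept distribution, a next-percept distribution $\mu(e'\mid ha)$, and an expected reward $r(ha)\in[0,1]$. An MDP is the special case in which the last percept is the state.

We write $V^\pi$, $V^*$ and $Q^*$ for the usual $\gamma$-discounted value functions, which lie in $[0,H]$. A policy is *$\eta$-optimal* if $V^*(h)-V^\pi(h)\le\eta$ at every history. The *gap* of an action is $g(ha):=V^*(h)-Q^*(ha)$. Telescoping the Bellman equation gives the performance difference identity [KL02]
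$$V^*(h)-V^\pi(h)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tg(h_ta_t)\ \Big|\ h_0=h\Big].\tag{1}$$

**Abstractions of GRL.** Let $\mathcal H$ be the set of histories that have positive probability under some policy. An abstraction is a map $\psi$ from $\mathcal H$ onto a finite set of states. We identify a state with the class of histories mapped to it.

**Planning with Surrogate MDP.** The sequence of classes need not be Markov, so the agent plans in an averaged model.

**Definition 1 (Surrogate MDP).** A *dispersion distribution* $B$ assigns to each state $s$ and action $a$ a distribution $B(\cdot\mid sa)$ on the histories in $s$. Its surrogate MDP is
$$\bar r(sa):=\sum_hB(h\mid sa)\,r(ha),\qquad\bar\mu(s'\mid sa):=\sum_hB(h\mid sa)\sum_{e':\,\psi(hae')=s'}\mu(e'\mid ha).$$
Its value functions are $v^\pi$, $v^*$ and $q^*$, and its gaps are $\bar g(sa):=v^*(s)-q^*(sa)$.

A history *represents* its class $s$ if $B(\cdot\mid sa)$ is the point mass at that history for every $a$. Surrogate policies are stationary. The *uplift* of such a policy $\pi$ acts at $h$ as $\pi$ does at $\psi(h)$.

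The surrogate loss $\ell:=v^*-v^\pi$ satisfies
$$\ell(s)=c(s)+\gamma\sum_{a,s'}\pi(a\mid s)\,\bar\mu(s'\mid sa)\,\ell(s'),\qquad c(s):=\sum_a\pi(a\mid s)\,\bar g(sa).\tag{2}$$
We use two consequences of (2).

- **(P1)** If $\pi$ is $\delta H$-optimal in the surrogate, then $c(s)\le\delta H$ at every state.
- **(P2)** If $\ell\le\delta H$ on a set of states, and $\pi$ takes $q^*$-maximizing actions outside that set, then $\pi$ is $\delta H$-optimal. This holds because $\ell(s)\le\gamma\max\ell$ outside the set.

**Definition 2 (Soundness).** An abstraction is *$(\varepsilon,\delta)$-sound* if every deterministic $\delta H$-optimal policy of every surrogate MDP has an $\varepsilon H$-optimal uplift. For given $A$ and $\gamma$, let $S_{\rm det}(\varepsilon,\delta)$ be the least $S$ such that every environment has an $(\varepsilon,\delta)$-sound abstraction with at most $S$ states. Define $S_{\rm rand}(\varepsilon,\delta)$ likewise, with the guarantee required for randomized policies too.

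Clearly $S_{\rm det}\le S_{\rm rand}$, and both are nondecreasing in $\delta$.

Our results also hold if impossible histories are included in $\mathcal H$. The upper bound proofs are unchanged. For the lower bounds, extend $B$ arbitrarily to classes that contain only impossible histories, and apply (P2).

**Extreme State Aggregation.** The VADP abstraction of [MH21b] records a rounded optimal value, an optimal action, and the set of actions with gap at most $\varepsilon$. It gives the following benchmark.

**Theorem 3 ([MH21b]).** $S_{\rm det}(\varepsilon,0)\le4\varepsilon^{-1}H^2A\,2^{A-1}$.

## 3 Upper Bounds

We first show that large gaps remain visible in the surrogate.

**Lemma 4 (Gap transfer).** Let $\theta>0$. Suppose that the histories of each class share an optimal action and the value $\lfloor V^*(h)/\theta\rfloor$. If $g(ha)>t$ for all $h\in s$, then $\bar g(sa)>t-2\theta H$ in every surrogate.

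*Proof.* Put $w(s):=\theta\lfloor V^*(h)/\theta\rfloor$ for $h\in s$. Let $\bar Q(sa)$ be the $B$-average of $Q^*(ha)$, and let
$$f(sa):=\bar r(sa)+\gamma\sum_{s'}\bar\mu(s'\mid sa)\,w(s').$$
Then $\bar Q-\gamma\theta\le f\le\bar Q$. Every action has $\bar Q\le w+\theta$, and the shared optimal action has $\bar Q\ge w$. Hence $w-\gamma\theta\le\max_af\le w+\theta$. Iterating the Bellman operator gives
$$w-\gamma\theta H\le v^*\le w+\theta H.$$
For the action in the statement,
$$q^*(sa)\overset{(a)}{\le}\bar Q(sa)+\gamma\theta H\overset{(b)}{<}w(s)+\theta-t+\gamma\theta H\overset{(c)}{\le}v^*(s)-t+2\theta H,$$
where (a) and (c) use the two bounds on $v^*$, and (b) uses the assumed gap. ∎

An accurate deterministic planner avoids actions with large surrogate gaps altogether. A randomized planner may use them with small probability, so for it we also record the scale of each gap.

**Theorem 5.**

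(i) If $\delta\le\varepsilon/(2H)$, then $S_{\rm det}(\varepsilon,\delta)\le5\varepsilon^{-1}H^2A\,2^{A-1}$.

(ii) If $0<\delta\le\varepsilon/(8H)$, then
$$S_{\rm rand}(\varepsilon,\delta)\le\frac{9H^2A}{\varepsilon}\left(1+\left\lceil\frac{\log(2H/\varepsilon)}{\log(\varepsilon/(4\delta H))}\right\rceil\right)^{A-1}.$$

*Proof.* (i) Let $\theta:=\varepsilon/(4H)$. Record $\lfloor V^*/\theta\rfloor$, an optimal action, and the set of actions with gap at most $\varepsilon$. This takes at most $(H/\theta+1)A2^{A-1}$ states. By Lemma 4, an action outside the recorded set has surrogate gap greater than $\varepsilon/2\ge\delta H$. By (P1) the planner does not choose it, so (1) bounds the real loss by $\varepsilon H$.

(ii) Let $\theta:=\varepsilon/(8H)$, $\kappa:=\varepsilon/(4\delta H)\ge2$ and $t_l:=\kappa^l\varepsilon/2$. Record $\lfloor V^*/\theta\rfloor$, an optimal action, and, for each action, the least $l\ge0$ with $g(ha)\le t_l$. Gaps are at most $H$ and the optimal action has $l=0$, which gives the stated count.

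If $l\ge1$, Lemma 4 gives $\bar g(sa)\ge t_{l-1}-\varepsilon/4\ge t_l/(2\kappa)$. Thus $g(ha)\le\varepsilon/2+2\kappa\bar g(sa)$ for every action and every $h\in s$. By (P1), the expected real gap at any history is at most $\varepsilon/2+2\kappa\delta H=\varepsilon$. Now apply (1). ∎

For a coarser planner, we make the abstraction nearly Markov over blocks of $k$ steps. The planning error is then incurred once per block.

**Theorem 6.** Let $0<\delta\le\varepsilon/3$ and $k:=\lceil\delta H/(\varepsilon-2\delta)\rceil+1$. Then
$$S_{\rm rand}(\varepsilon,\delta)\le\exp^{(k)}\big(4A\log(28H^3/\varepsilon)\big).$$

*Proof.* Put $\theta:=\varepsilon/(27H^2)$, $n_1:=(H/\theta+1)^A$ and $n_j:=2^{n_{j-1}^3}$. Note that $k\le H+2\le3H$ and $n_1\ge\max\{28,k,A,1+1/\theta\}$.

Let $\phi_1(h):=(\lfloor Q^*(ha)/\theta\rfloor)_a$. For $j\ge2$, let $\phi_j(h)$ consist of $\phi_1(h)$ and the integers
$$\Big\lfloor\frac{n_{j-1}}\theta\,\Pr\big(\phi_{j-1}(hae')=f\mid ha\big)\Big\rfloor,$$
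one for each action $a$ and each value $f$ of $\phi_{j-1}$. By induction, $\phi_j$ takes at most $n_j$ values. Indeed, with $n=n_{j-1}$, the count is at most $n_1(n/\theta+1)^{An}\le n^{3n^2}\le2^{n^3}$.

Define the *phase* $j(h)\in\{1,\dots,k\}$ by $j(h)\equiv-|h|\pmod k$, and set $\psi(h):=(j(h),\phi_{j(h)}(h))$. There are at most $kn_k\le n_k^4$ states. Since $n_j^4\le2^{n_{j-1}^4}$, this is at most $\exp^{(k-1)}(n_1^4)$, which proves the size bound.

Fix a surrogate and a $\delta H$-optimal policy of it. Each $Q^*(\cdot\,a)$ varies by at most $\theta$ on a class. As in [Hut16], the error $D:=\sup_{h,a}|Q^*(ha)-q^*(\psi(h)a)|$ therefore satisfies $D\le\theta+\gamma D$. Hence
$$g(ha)\le\bar g(\psi(h)a)+2\theta H.\tag{3}$$

Run the uplifted policy from any history, and put $s_t:=\psi(h_t)$. At a phase $j\ge2$, any two histories of a class have next-class distributions within $\ell_1$-distance $\theta$, for every action. The same then holds between the real and the surrogate transitions. Since $0\le\ell\le\delta H$, equation (2) gives, at every phase,
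$$c(s_t)\le\ell(s_t)-\gamma\,\mathbb E[\ell(s_{t+1})\mid h_t]+\theta\delta H+\delta H\cdot\mathbf 1[j(h_t)=1].$$
Multiply by $\gamma^t$, take expectations and sum. By (1) and (3), the real loss divided by $H$ is at most
$$\delta+\frac{\delta}{1-\gamma^k}+3\theta H\overset{(a)}{\le}2\delta+\frac{\delta H}k+3\theta H\overset{(b)}{\le}\varepsilon-\frac{\varepsilon-2\delta}k+\frac{\varepsilon}{9H}\overset{(c)}{\le}\varepsilon,$$
where (a) uses $\gamma^k\le1/(1+k/H)$, (b) uses $\delta H\le(k-1)(\varepsilon-2\delta)$, and (c) uses $k\le3H$ and $\varepsilon-2\delta\ge\varepsilon/3$. ∎

## 4 Matching Lower Bounds

The hard environment proceeds in rounds of at most $k+1$ steps. Against any abstraction with too few states, we construct a policy that makes a costly move in almost every real round. In a suitable surrogate, it makes about one such move in total.

We begin with the combinatorial step. Fix integers $N\ge100$ and $k\ge1$, and set
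$$\omega_1:=N,\qquad\omega_{j+1}:=2^{\omega_j},\qquad m_j:=2N^2\omega_j,$$
$$X_0:=\{1,\dots,2N^4\},\qquad X_j:=X_{j-1}^{m_j}.$$
Elements of $X_j$ are *types of level $j$*, and $\nu_j$ is the uniform distribution on them. Note that $\omega_{k+1}=\exp^{(k)}(N)$.

Given *anchors* $z_j\in X_j$ for $1\le j\le k$, let $R_{j-1}\subseteq X_{j-1}$ be the set of coordinates of $z_j$. A set $T\subseteq X_j$ is

- *covered* if $j=k$ or $T\cap R_j\ne\emptyset$;
- *steerable* if $j\ge1$ and $T$ contains a *witness*, that is, a type that differs from $z_j$ in at most $m_j/N$ positions.

A uniformly chosen coordinate of a witness lies in $R_{j-1}$ with probability at least $1-1/N$.

**Lemma 7 (Anchors).** Let $T_j\subseteq X_j$, for $0\le j\le k$, be jointly distributed random sets. Suppose that

- $T_0$ is always a singleton;
- $T_k$ takes at most $\omega_{k+1}$ different values;
- $T_k$ always contains $x$, where $x$ is a random variable with law $\nu_k$.

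Then there are fixed anchors for which, with probability at least $1-(k+2)/N$, every covered $T_j$ is steerable.

*Proof.* Draw the anchors uniformly and independently of the sets. For $j\ge1$, call $T\subseteq X_j$ *heavy* if $\nu_j(T)\ge e^{-\omega_j}$, and *light* otherwise. We use that $2N^2(2/e)^\omega\le1/N$ whenever $\omega\ge N\ge100$.

Fix a heavy set $T$, and let $d$ be the Hamming distance from $z_j$ to $T$. McDiarmid's inequality [McD89] concerns a function of $m$ independent variables that changes by at most $1$ when one variable changes. It states that a deviation of at least $t$ from the mean, in either given direction, has probability at most $e^{-2t^2/m}$. The lower tail gives
$$e^{-\omega_j}\le\Pr(d=0)\le e^{-2(\mathbb Ed)^2/m_j},$$
so $\mathbb Ed\le N\omega_j$. Since $m_j/N=2N\omega_j$, the upper tail gives
$$\Pr(T\text{ is not steerable})\le e^{-2(N\omega_j)^2/m_j}=e^{-\omega_j}\le1/N.$$

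A fixed light set of level $1\le j<k$ is covered with probability at most
$$m_{j+1}e^{-\omega_j}=2N^2(2/e)^{\omega_j}\le1/N.$$
A fixed singleton of level $0$ is covered with probability at most $m_1/(2N^4)=1/N$. So for each $j<k$, the probability that $T_j$ is covered but not steerable is at most $1/N$.

At level $k$, we have $\Pr(T_k=T)\le\Pr(x\in T)=\nu_k(T)$. Hence $T_k$ is light with probability at most $\omega_{k+1}e^{-\omega_k}\le1/N$. It therefore fails to be steerable with probability at most $2/N$.

The total failure probability is at most $(k+2)/N$. Some fixed choice of anchors does at least as well as this average. ∎

We now turn the types into an environment.

**Definition 8 (Nested environment).** Let $p\in(0,1)$, $k\le N$ and $2^{A-3}\ge4N^5$. The environment is a finite MDP with an absorbing *dead* state $\bot$. Its *live* states are a final state $\top$ and the triples $(i,j,x)$, with round $1\le i\le N$, level $0\le j\le k$ and type $x\in X_j$. A transition earns $1$ if it ends in a live state, and $0$ otherwise.

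To *start round $i$* means to move to $(i,k,x)$ with a fresh $x\sim\nu_k$. To start round $N+1$ means to move to $\top$. The interaction begins by starting round $1$. At $(i,j,x)$, the first three actions are as follows.

- **Leave** starts round $i+1$.
- **Go** moves to $(i,j-1,y)$, where $y$ is a uniformly chosen coordinate of $x$. At level $0$ it acts like leave.
- **Pay** moves to $\bot$ with probability $p$, and otherwise acts like leave.

At $\top$, these three actions stay at $\top$.

The *label* of $(i,j,x)$ is $(i,j)$ if $j\ge1$, and $(i,0,x)$ if $j=0$. The state $\top$ has its own label. There are $N(k+2N^4)+1\le4N^5$ labels. Assign to each a different subset of the remaining $A-3$ actions. At a live state, a remaining action acts like leave if it belongs to the assigned subset, and moves to $\bot$ otherwise.

Every live history has optimal value $H$. The labels are encoded in the sets of near-optimal actions, which are the sets that a VADP abstraction records. Any sound abstraction must record them too.

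**Lemma 9.** In an $(\varepsilon,0)$-sound abstraction of the nested environment, live histories in the same class have the same label.

*Proof.* Otherwise, some class $s$ contains live histories $h$ and $h'$ such that an action $a$ acts like leave at $h'$ and moves to $\bot$ at $h$. Represent $s$ by $h'$, and represent every other class by a live history if it has one.

From these classes, always leaving earns $1$ forever in the surrogate. So $q^*(sa)=H$, and some deterministic optimal policy takes $a$ at $s$. Its uplift loses $H$ at $h$, a contradiction. ∎

We can now prove the main theorem. It uses only dispersion distributions that do not depend on the action.

**Theorem 10.** Let $0<\delta\le\varepsilon$ and $A\ge10\log\lceil H\rceil+5$. Suppose that
$$k:=\left\lfloor\frac{(1-\varepsilon)\delta H}{\varepsilon+\delta}\right\rfloor-4\ge1.$$
Then $S_{\rm det}(\varepsilon,\delta)>\exp^{(k)}(\lceil H\rceil^2)$.

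*Proof.* The assumptions imply $H\ge10$ and $k+2\le H$. Take the nested environment with $N:=\lceil H\rceil^2$ and $p:=\delta/(1+1/H)$. Suppose that $\psi$ is $(\varepsilon,\delta)$-sound and has at most $\omega_{k+1}$ states.

Call a class *live* if it contains a live history. By Lemma 9, each live class has a label. If the label is not that of $\top$, let $T(s)$ be the set of types at which the live histories of $s$ end. Each round will have its own anchors. We call $s$ covered or steerable when $T(s)$ is, with respect to the anchors of its round.

*The surrogate and the policy.* Represent each steerable class by a history whose type is a witness. Represent every other live class by any live history, and the remaining classes arbitrarily. On the live classes of the $N$ rounds, set
$$\pi(s):=\begin{cases}\text{go}&\text{if }s\text{ is steerable},\\ \text{leave}&\text{if }s\text{ is covered but not steerable},\\ \text{pay}&\text{if }s\text{ is neither}.\end{cases}$$
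Let $\pi$ leave at classes labeled $\top$, and take a $q^*$-maximizing action at classes that are not live.

*The surrogate loss is small for any anchors.* Simulate the surrogate from a live class by drawing each percept from the current representative. Let $\tau\in\{0,1,\dots,\infty\}$ be the first step that draws $\bot$. Every earlier step earns $1$, and rewards are nonnegative. So the loss is at most $H\,\mathbb E\gamma^\tau$.

A leave, or a pay that avoids $\bot$, leads to a class of level $k$ or a class labeled $\top$. The policy does not pay there. A go is taken from a witness, so with probability at least $1-1/N$ the new type lies in $R_{j-1}$. The new class is then covered, and again the policy does not pay.

Thus $\Pr(\tau\ge t\text{ and pay at step }t)\le1/N$ for every $t\ge1$, and
$$\mathbb E\gamma^\tau=p\sum_{t\ge0}\gamma^t\Pr(\tau\ge t\text{ and pay at step }t)\le p\,(1+H/N)\le\delta.$$
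By (P2), $\pi$ is $\delta H$-optimal in the surrogate.

*Choosing the anchors.* We choose the anchors round by round. This matters because $\psi$ may react to the actions taken in earlier rounds.

Suppose that the anchors before round $i$ are fixed. They determine the law of the real history at the start of round $i$, conditioned on that round being reached. The last type of this history has law $\nu_k$. Extend the history by $k$ go actions, and let $T_j$ be the set $T(s)$ for the class $s$ visited at level $j$. The joint law of these sets does not depend on the anchors of round $i$ or of later rounds.

Lemma 9 shows that $T_0$ is a singleton, so Lemma 7 applies. Take the anchors it provides. With probability at least $1-(k+2)/N\ge1-1/H$, every covered $T_j$ is steerable.

Couple the uplifted policy with this extension until the first class that is not steerable. Such a class occurs by level $0$. On the event above it is not covered, so the policy pays. Hence, conditioned on reaching round $i$, the real process pays in that round with probability at least $1-1/H$.

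*The real loss is large.* Put $L:=k+1$, $u:=L/H$ and $\rho:=\gamma^L(1-p)$. A round lasts at most $L$ steps and contains at most one payment. So round $i$ is reached with probability at least $(1-p)^{i-1}$, and dying in it loses at least $\gamma^{iL}H$. The real loss divided by $H$, averaged over the initial percept, is therefore at least
$$p\Big(1-\frac1H\Big)\gamma^L\,\frac{1-\rho^N}{1-\rho}\overset{(a)}{\ge}\frac{\delta\,(1-3/H-u)}{u+\delta}\overset{(b)}{>}\varepsilon.$$
Step (a) uses $p\ge\delta(1-1/H)$, $\gamma^L\ge1-u$, $\rho^N\le e^{-H}\le1/H$ and $1-\rho\le u+\delta$. Step (b) is equivalent to
$$L<\frac{(1-\varepsilon)\delta H-3\delta}{\varepsilon+\delta},$$
which holds by the choice of $k$. Some initial history thus has loss greater than $\varepsilon H$, contradicting soundness. ∎

Theorems 6 and 10 together determine the height of the tower.

**Corollary 11.** Let $0<\delta\le\varepsilon/3$ and $A\ge10\log\lceil H\rceil+5$. Both $S=S_{\rm det}(\varepsilon,\delta)$ and $S=S_{\rm rand}(\varepsilon,\delta)$ satisfy
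$$\frac{(1-\varepsilon)\delta H}{\varepsilon+\delta}-5\ \le\ \log^*S\ \le\ \frac{\delta H}{\varepsilon-2\delta}+2+\log^*\!\big(4A\log(28H^3/\varepsilon)\big).$$
In particular, $\log^*S=(1+o(1))\,\delta H/\varepsilon$ if also $\varepsilon\to0$, $\delta/\varepsilon\to0$ and $\log^*(AH/\varepsilon)=o(\delta H/\varepsilon)$.

*Proof.* Apply $\log^*$ to Theorems 6 and 10. If the integer $k$ of Theorem 10 is below $1$, the claimed lower bound is negative and holds trivially. ∎

The remaining results hold for every $A\ge2$. With few actions, labels cannot be stored in action sets, so we store them in values.

**Definition 12 (Gated environment).** A finite MDP with a zero-reward absorbing state $\bot$ is *gated* if some of its states, called *gates*, have the following properties.

- At a gate $x$, the action $a^1$ (*enter*) is optimal and has a deterministic successor. Every other action (*quit*) earns $V^*(x)-2\varepsilon H$ and moves to $\bot$.
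- The initial state is always a gate. Every state other than $\bot$ and the gates is reached only by entering from a gate.

We also require distinct values of $V^*$ to differ by at least $2\varepsilon H/\gamma$.

**Lemma 13.** In an $(\varepsilon,0)$-sound abstraction of a gated environment, $V^*$ is constant on every class.

*Proof.* Let $w(s)$ be the minimum of $V^*$ on $s$. Call a history *minimal* if it attains the minimum of its class. For a minimal $h\in s$ and any action $a$,
$$r(ha)+\gamma\,\mathbb E\,w(\psi(hae'))\le Q^*(ha)\le w(s).$$
So a deterministic policy has $v^\pi\le w$ if $B$ is supported on minimal histories at every pair $(s,\pi(s))$.

Suppose that a history $\hat h\in s$ ends at a gate and is not minimal. Use minimal histories for all state-action pairs except $(s,a^2)$, and use $\hat h$ there. Then $v^*(s)\ge V^*(\hat h)-2\varepsilon H>w(s)$. A deterministic optimal policy must therefore take $a^2$ at $s$. It loses $2\varepsilon H$ at $\hat h$, a contradiction. So all gate histories are minimal.

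Now suppose that some other history $h$ is not minimal. It does not end at $\bot$, so it arises by entering from a gate history $\hat h$. Represent all classes by minimal histories, using $\hat h$ for $s:=\psi(\hat h)$. Then $v^*\le w$, and
$$q^*(sa^1)\le r(\hat ha^1)+\gamma w(\psi(h))\overset{(a)}{\le}V^*(\hat h)-2\varepsilon H\le q^*(sa^2),$$
where (a) uses $w(\psi(h))\le V^*(h)-2\varepsilon H/\gamma$. Some optimal policy thus quits at $s$ and loses $2\varepsilon H$ at $\hat h$, again a contradiction. ∎

The first application shows that the gap scales in Theorem 5(ii) are necessary.

**Theorem 14.** If $0<\delta\le\varepsilon\le\gamma/(4H)$, then
$$S_{\rm rand}(\varepsilon,\delta)\ge\frac{\gamma}{4\varepsilon H}\left(2+\left\lfloor\frac{\log(1/(4\varepsilon H))}{\log(2\varepsilon/\delta)}\right\rfloor\right)^{A-1}.$$

*Proof.* With $l$ ranging over the nonnegative integers, let
$$W:=\{\tfrac12+2l\varepsilon H/\gamma\}\cap[0,1],\qquad G:=\{\delta H(2\varepsilon/\delta)^l\}\cap[0,\tfrac12].$$
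Create a node $(v,d)$ for each $v\in W$ and each $d=(d_2,\dots,d_A)\in G^{A-1}$. At this node, $a^1$ earns $v$, the action $a^b$ earns $v-d_b$ for $b\ge2$, and all actions move to $\bot$. Give each node its own gate, at which entering earns $(1-\gamma)v$. Start at a uniformly chosen gate. This environment is gated, and the number of nodes is at least the claimed bound.

Each node has exactly one history. Suppose that two nodes share a class $s$. By Lemma 13, they have the form $(v,d)$ and $(v,d')$. We may assume $d'_b<d_b$ for some $b$. Represent $s$ by $(v,d')$, and the other classes arbitrarily. Lemma 13 also shows that classes containing a history at $\bot$ contain only such histories, so their surrogate value is zero.

At $s$, take $a^b$ with probability $\delta H/d'_b\le1$, and take $a^1$ otherwise. Take $q^*$-maximizing actions elsewhere. The surrogate loss at $s$ is $\delta H$, so the policy is $\delta H$-optimal by (P2). Its real loss at $(v,d)$ is $\delta H\,d_b/d'_b\ge2\varepsilon H$. Hence all nodes need different classes. ∎

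To compare this with Theorem 5(ii), fix $\gamma$ and a non-integer $\alpha>0$, and let $\delta=\varepsilon^{1+1/\alpha}$. As $\varepsilon\to0$, the ratios of logarithms in both theorems tend to $\alpha$. So for all sufficiently small $\varepsilon$ and all $A\ge2$,
$$\frac{\gamma}{4\varepsilon H}\,(\lceil\alpha\rceil+1)^{A-1}\ \le\ S_{\rm rand}(\varepsilon,\delta)\ \le\ \frac{9H^2A}{\varepsilon}\,(\lceil\alpha\rceil+1)^{A-1}.$$
For $\delta=\varepsilon/(8H)$ with $A$ and $\gamma$ fixed, the same theorems give $S_{\rm rand}=\Theta\big(\varepsilon^{-1}\log^{A-1}(1/\varepsilon)\big)$.

The second application shows that the tower persists with binary actions.

**Theorem 15.** Let $A\ge2$ and $0<\delta\le\varepsilon\le\lceil H\rceil^{-14}$. Suppose that
$$k:=\left\lfloor\frac{\delta H}{4(\varepsilon+\delta)}\right\rfloor-1\ge1.$$
Then $S_{\rm det}(\varepsilon,\delta)>\exp^{(k)}(\lceil H\rceil^2)$.

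*Proof.* The assumptions imply $H\ge16$ and $k+2\le H$. Put $N:=\lceil H\rceil^2$ and $p:=\delta/(1+1/H)$.

*The environment.* We split the three-way choice of Definition 8 between two kinds of states. In each round $i\le N$ and for each type $x\in X_j$, there is a *fork* $(i,j,x)$ if $1\le j\le k$, and a *toll* $(i,j,x)$ if $0\le j<k$. Every fork and toll has its own gate, and all moves toward it pass through that gate.

A round starts with a move toward a level-$k$ fork of fresh uniform type. The interaction begins with round $1$, and starting round $N+1$ means moving to $\bot$.

- At a fork, $a^1$ (*go*) moves toward the toll $(i,j-1,y)$, where $y$ is a uniformly chosen coordinate of $x$. Every other action (*leave*) starts the next round.
- At a toll, $a^1$ (*pass*) moves toward the fork $(i,j,x)$, or starts the next round if $j=0$. Every other action (*pay*) starts the next round.

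A round lasts at most $4k$ steps.

The label of a state other than $\bot$ consists of its round, its level and its kind (fork, toll, fork gate or toll gate). At level $0$ it also includes the type. Number the labels from $1$ to at most $8N^5$. Put $\Phi:=\frac12+4\varepsilon Hl$ on states with label number $l$, and $\Phi(\bot):=0$.

Let the *penalty* of an action be $2\varepsilon H$ for quit, $pH$ for pay, and zero otherwise. Define its reward as
$$\Phi(\text{current state})-\gamma\,\mathbb E\,\Phi(\text{next state})-\text{penalty}.$$
The assumption on $\varepsilon$ gives $(32N^5+2)\varepsilon H\le1/(2H)$, so all rewards lie in $[0,1]$. The function $\Phi$ solves the optimal Bellman equation. Hence $V^*=\Phi$, the gaps are the penalties, and the environment is gated.

*The surrogate and the policy.* Suppose that $\psi$ is $(\varepsilon,\delta)$-sound with at most $\omega_{k+1}$ states. By Lemma 13, each class either has a single label or consists of histories at $\bot$. So in every surrogate $v^*=\Phi$, and the gaps are again the penalties.

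Define $T(s)$, covered and steerable as in Theorem 10, and count the classes at $\bot$ as covered. Represent each steerable fork class by a witness. Represent each covered gate or toll class of level $j<k$ by a history with type in $R_j$. Choose the other representatives arbitrarily.

The policy enters at gates. It passes at covered tolls and pays at the other tolls. It leaves at forks that are covered but not steerable, and goes at the other forks. Its action at $\bot$ is arbitrary.

*The surrogate loss.* In the surrogate, a covered class is followed by an uncovered one with probability at most $1/N$. Each payment is made at an uncovered class and is followed by a covered one. So every payment except possibly the first can be assigned its own earlier covered-to-uncovered transition. The expected discounted number of payments is therefore at most $1+H/N$. The loss is at most $pH(1+H/N)\le\delta H$.

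*The real loss.* Choose the anchors round by round, as in Theorem 10. Extend the real history at the start of the round by taking $a^1$ until the level-$0$ toll. Apply Lemma 7 to the type sets of the classes at the $k$ forks and at that toll.

With probability at least $1-1/H$, the policy goes at all these forks and the level-$0$ toll is uncovered. The real process then pays at that toll or at an earlier one. With $u:=4k/H$, the average initial loss divided by $H$ is at least
$$p\Big(1-\frac1H\Big)\sum_{i=1}^N\gamma^{4ki}\overset{(a)}{\ge}\frac{\delta\,(1-3/H-u)}{u}\overset{(b)}{>}\varepsilon.$$
Step (a) uses $p\ge\delta(1-1/H)$, $\gamma^{4k}\ge1-u$ and $\gamma^{4kN}\le1/H$. Step (b) uses $4k<\delta(H-3)/(\varepsilon+\delta)$. This contradicts soundness. ∎

A two-action environment is its own binarized version. Take $\varepsilon=\lceil H\rceil^{-14}$ and let $\delta$ be any fixed fraction of $\varepsilon$. The binarized bound of [MH21b] is then polynomial in $H$, whereas Theorem 15 requires a tower of height $\Omega(H)$. So that bound does not extend to such planners either.

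## 5 Conclusions

The bound of Majeed and Hutter tolerates a deterministic planner with normalized error $\delta\le(1-\gamma)\varepsilon/2$. Under the conditions of Corollary 11, relaxing the error to $K(1-\gamma)\varepsilon$ costs a tower of height $(1+o(1))K$. For randomized planners, the accuracy also governs the base of the exponential dependence on the number of actions (Theorems 5 and 14).

The lower bounds concern what follows from a value guarantee alone. They do not say that a particular algorithm returns the bad policy. The proof of Theorem 5(i) identifies a guarantee that does transfer: the chosen action has surrogate gap at most $\varepsilon/2$ at every state. A planner used with a non-Markovian abstraction can certify this condition directly.

We do not know whether a tower is necessary with two actions and constant $\varepsilon$, or whether the factor $4$ in Theorem 15 can be removed. We have not addressed the tightness of the binarized bound for exact planning.
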